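# How Does Unlabeled Data Help against Adaptive Outliers? Label-Free OOD Detection in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled deployment data can improve out-of-distribution (OOD) detection. The standard guarantees assume that future outliers are distributed like past ones. We remove this assumption for linearly separable outliers. Our detector, RAC (**R**escale **A**nd **C**ontrast), holds one clean sample from an arbitrary in-distribution on $\mathbb R^d$ and then watches an unlabeled stream. An adversary who sees the detector's entire state inserts arbitrary outliers at arbitrary times, and no feedback is ever given.

RAC runs in polynomial time and keeps its false-alarm probability below $\alpha$ in every round. Given enough clean data, it misses only $\mathrm{poly}(d/\alpha)\cdot\tilde O(\sqrt\ell)$ outliers on every interval of $\ell$ rounds whose outliers lie in a halfspace of small in-distribution mass. It needs no margin, moment bound, discrepancy condition or bound on bit complexity. Under the bipartite planted clique conjecture, the exponent $1/2$ is optimal for polynomial-time detectors. On the hard instances, unlimited computation makes the number of misses independent of the length of the stream.

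## 1 Introduction

A deployed model receives a steady supply of unlabeled inputs, some in-distribution (ID) and some OOD. Katz-Samuels et al. (2022) proposed training OOD detectors on this wild data. Du et al. (2024) gave the approach a theory with SAL, which extracts candidate outliers with a spectral filter on gradients and then trains a classifier on them.

That theory has three limits. It assumes a sufficiently large gap between the mean ID and wild gradients. It assumes that the wild sample is i.i.d. And it covers only test outliers drawn from the distribution already present in that sample. In deployment, new kinds of outliers appear without notice. Moreover, anyone who can submit inputs to a detector that learns from them can try to mislead it. This raises the following question.

> *Can an efficient detector use unlabeled data to catch outliers that change over time and react to the detector?*

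There are two obstacles. First, the detector never learns that it has missed an outlier. Second, even with full feedback, halfspaces without a margin admit no online mistake bound, since their Littlestone dimension is infinite (Littlestone, 1988).

**Algorithmic contribution.** RAC has two components.

1. *Rescaling* applies Forster transforms to parts of the clean sample. This produces features on which every nearly empty halfspace has an average margin, so the gap between ID and OOD means is constructed rather than assumed.
2. *Contrasting* updates the detector on every input by a rule that has mean zero on clean data, makes progress on every missed outlier in such a halfspace, and loses nothing on the caught ones. The rule does not need to know which case has occurred.

The set of features grows without bound. The central step of the analysis shows that, on any interval, $O(d/\alpha)$ of the transforms suffice in hindsight.

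**Theoretical significance.** Theorem 1 bounds the missed outliers on all time intervals at once, for every ID distribution and every adversary. To our knowledge, it is the first polynomial-time guarantee for label-free detection of adaptive outliers with neither a margin nor a distributional assumption. The gain is provably due to the unlabeled data: a detector that ignores the stream misses a $1-\alpha$ fraction of the outliers already in the plane. Theorem 2 shows that the square-root rate is a computational limit.

**Scope.** The results are theoretical. The polynomial factors in $d$ and $1/\alpha$ are large, and we do not claim that they, or the dependence on the clean sample size, are optimal.

## 2 Problem Setup

**Clean ID data.** Let $\mathcal X=\mathbb R^d\setminus\{0\}$, and let $P=\mathbb P_{\rm in}$ be an unknown distribution on $\mathcal X$. The detector receives a sample $\mathcal S^{\rm in}$ of $n$ independent draws from $P$, with empirical measure $\hat P$. We write $P[\varphi]$ and $\hat P[\varphi]$ for expectations.

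**Unlabeled wild stream.** Each round $t=1,\dots,T$ has three steps.

1. The detector fixes a flagged set $F_t\subseteq\mathcal X$.
2. The adversary declares the round ID or OOD. It knows $P$, $\mathcal S^{\rm in}$ and the detector's current state. In an ID round, $x_t$ is a fresh draw from $P$. In an OOD round, the adversary chooses any $x_t\in\mathcal X$.
3. The detector sees $x_t$ and nothing else.

The Huber model of SAL is the special case in which the $x_t$ are i.i.d. from $(1-\pi)P+\pi\mathbb P_{\rm out}$.

**Models.** We compare with halfspaces $h=\{x:\langle w,x\rangle\ge0\}$. Appending a constant coordinate allows offsets. The vector $x$ may be any fixed representation of the input, such as network features or loss gradients. If $x$ lists the monomials of degree at most two in such a representation, the comparison includes every Mahalanobis rule with a single center and every squared-projection filter of the kind used by SAL.

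**Learning goal.** We require $P(F_t)\le\alpha$ in every round. For an interval $I$ of rounds, define
$$M(I)=\#\{t\in I: t\text{ is OOD},\ x_t\notin F_t\},\qquad L(I,h)=\#\{t\in I: t\text{ is OOD},\ x_t\notin h\}.$$
We want $M(I)$ to be small whenever some halfspace of small ID mass has small $L(I,h)$.

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

## 3 Proposed Methodology

Fix
$$N=\lceil 8d/\alpha\rceil,\qquad \beta=\frac1N,\qquad \gamma=\frac{\beta^2}{8\sqrt d},\qquad \Lambda=\{2^{-i}:5\le i\le5+\lceil\log_2T\rceil\}.$$

RAC keeps a pool of features $e:\mathcal X\to[-1,1]$. Each feature has a weight $\omega_{e,\lambda}>0$ for every learning rate $\lambda\in\Lambda$. In each round, $4d$ features are *born*. They come in pairs $\pm e$, and all their weights start at $1$. The score in round $t$ is
$$s_t=\frac{\sum_{e,\lambda}\lambda\,\omega_{e,\lambda}\,e}{\sum_{e,\lambda}\lambda\,\omega_{e,\lambda}},\tag{1}$$
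where the sums run over the features born in rounds $1,\dots,t$. The features born in round $t$ cancel in the numerator, so $s_t$ can be computed before they are constructed.

### 3.1 Flagging and Rescaling

**Two sides.** Suppressing $t$ from the notation, put
$$\rho_+=s_t+4\gamma,\qquad\rho_-=-s_t.$$
A point $x$ lies on side $+$ if $s_t(x)\ge-2\gamma$, and on side $-$ otherwise. Thus a point on side $\sigma$ has $\rho_\sigma(x)\ge2\gamma$. Let
$$S_\sigma=\{y\in\mathcal S^{\rm in}:\rho_\sigma(y)\ge\gamma\}$$
be the clean points on or near side $\sigma$. The side is *heavy* if $|S_\sigma|\ge\alpha n/2$, and *light* otherwise. The flagged set $F_t$ consists of the points on a light side.

**New features.** For each heavy side $\sigma$, RAC computes a subspace $V$ of some dimension $k\ge1$ and a linear bijection $A:V\to\mathbb R^k$. These define a *chart*
$$f(x)=\begin{cases}Ax/\|Ax\|,&x\in V,\\0,&x\notin V.\end{cases}$$
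By Lemma 1, they can be chosen so that
$$\frac1{|S_\sigma|}\sum_{y\in S_\sigma}\langle u,f(y)\rangle^2\ge\frac1{2d}\qquad\text{for every unit }u\in\mathbb R^k.\tag{2}$$
Pad $f$ with zeros to $d$ coordinates. The $2d$ features born for side $\sigma$ are $\pm f_1,\dots,\pm f_d$. For a light side, they are all zero.

### 3.2 Learning from an Unlabeled Point

Let $\chi_\sigma=\mathrm{clip}(\rho_\sigma/\gamma)$, where $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$. For a bounded function $\varphi$, define its *contrast* by
$$D_t\varphi(x)=\sum_{\sigma\text{ heavy}}\chi_\sigma(x)\Big(\hat P[\chi_\sigma\rho_\sigma]\,\varphi(x)-\rho_\sigma(x)\,\hat P[\chi_\sigma\varphi]\Big).\tag{3}$$
The operator $D_t$ is linear. Since $0\le\chi_\sigma\rho_\sigma\le2$, we have $|D_t\varphi|\le8\sup|\varphi|$. After seeing $x_t$, flagged or not, RAC updates every weight by
$$\omega_{e,\lambda}\leftarrow\omega_{e,\lambda}\big(1+\lambda\,D_t(e-s_t)(x_t)\big).\tag{4}$$

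**Remark 1.** Like the SAL score, (3) compares a wild point with a clean reference mean. The factors $\rho_\sigma$ give it three properties.

- Every function has mean contrast zero under $\hat P$.
- The contrast of the current score is small at *every* point.
- Suppose $\varphi$ is nonnegative on outliers and has a sufficiently negative clean mean on each heavy side. Then $\varphi$ has larger contrast than the score at every missed outlier.

**Remark 2.** A single chart is only guaranteed to give a margin to about a $1/d$ fraction of the points. Batch algorithms therefore remove the classified points and recurse. Online, each change to an early layer would restart all later layers, and the resulting bound would be exponential in the depth. RAC avoids this by keeping all charts in one pool.

## 4 Theoretical Analysis

Theorem 1 gives the guarantee for RAC, and Theorem 2 shows that its rate cannot be improved efficiently. The proofs are in Appendices C and D.

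### 4.1 Analysis on Learnability

> **Theorem 1.** Let $\alpha,\delta\in(0,1)$, $T\ge2$ and $n\ge Cd^7\alpha^{-6}\log(2/\delta)$. RAC uses an expected $\mathrm{poly}(n,d,T)$ arithmetic operations and square roots. For every $P$ and every adversary, the following hold with probability at least $1-\delta$.
>
> **(a)** $P(F_t)\le\alpha$ for every $t\le T$.
>
> **(b)** For every interval $I\subseteq[T]$ and every halfspace $h$ with $P(h)\le(\alpha/(36d))^2$,
> $$M(I)\le\frac{Cd^5}{\alpha^4}\left(L(I,h)+\sqrt{|I|\log\frac{dT}\delta}+|I|\,\frac{d^{7/2}}{\alpha^2}\sqrt{\frac{\log(2/\delta)}n}\right).$$

**Practical implications of Theorem 1.** If $n\ge d^7\alpha^{-4}|I|$, the last term is at most the middle one.

*Recovery from poisoning.* The bound on $I$ does not depend on what happened before $I$. Within $I$, each inserted point outside $h$ costs $O(d^5/\alpha^4)$ misses. No attack can break the false-alarm guarantee.

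*Changing outliers.* Suppose the stream splits into $k$ periods, and the outliers of each period lie in their own halfspace of mass at most $(\alpha/(36d))^2$. If also $n\ge d^7\alpha^{-4}T$, summing (b) gives
$$M([T])\le Cd^5\alpha^{-4}\sqrt{kT\log(dT/\delta)}.$$
RAC needs to know neither $k$ nor the change points.

*The setting of SAL.* Run RAC with $\delta=1/m$ on $m$ i.i.d. wild points, and output $F=F_t$ for a uniformly random $t$. Then $\mathbb E\,\mathbb P_{\rm out}(\mathcal X\setminus F)=\mathbb E M([m])/(\pi m)$. Hence, for every $h$ as in (b),
$$\mathbb E\,\mathbb P_{\rm out}(\mathcal X\setminus F)\le\mathrm{poly}(d/\alpha)\left(\mathbb P_{\rm out}(\mathcal X\setminus h)+\frac1\pi\sqrt{\frac{\log m}{\min\{m,n\}}}\right).$$
Here approximate linear separability replaces the smoothness and discrepancy hypotheses of SAL. The two sets of hypotheses are not nested.

*Unlabeled data are necessary.* Let $P$ be uniform on the vertices of a regular $q$-gon. Each vertex is cut off by a halfplane of mass $1/q$, which is as small as we like. Let every round be OOD and show the same uniformly random vertex. If the sets $F_t$ do not depend on the stream, then $P(F_t)\le\alpha$ forces $\mathbb EM([T])\ge(1-\alpha)T$, even when $P$ is known.

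### 4.2 Analysis on Computational Limits

In this subsection, $P$ is uniform on $\{\pm1\}^d$ and known to the detector, and $T\ge\max\{6,d^4\}$. Call a detector *valid* if, on a stream without outliers, it flags each point with probability at most $1/3$. Call a stream *separable* if it is i.i.d. from a Huber mixture whose $\mathbb P_{\rm out}$ is supported on an affine halfspace of ID mass at most $1/T$.

> **Theorem 2.**
>
> **(a)** Some valid detector has $\mathbb EM([T])=O(d^2)$ on every separable stream.
>
> **(b)** Assume the bipartite planted clique conjecture (Assumption 1), and let $a,c>0$ be constants. No valid detector with running time $\mathrm{poly}(d,T)$ has $\mathbb EM([T])\le d^aT^{1/2-c}$ on every separable stream, for all large $d$ and all $T\ge d^4$.

**Insights.** For large $d$, run RAC with $\alpha=1/4$, $\delta=1/T$ and $n=\mathrm{poly}(d)\,T$. It is valid and misses $\mathrm{poly}(d)\sqrt{T\log T}$ outliers in expectation on these streams. Under Assumption 1, the exponent $1/2$ is therefore optimal. The lower bound uses only i.i.d. outliers, so changing and adaptive outliers have the same optimal exponent as the stationary outliers considered by SAL.

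## 5 Related Work

**OOD detection with wild data.** WOODS (Katz-Samuels et al., 2022), SAL (Du et al., 2024), Medix (Abbas et al., 2025) and LoD (Geng et al., 2025) learn from a batch of wild data. Fang et al. (2022) study the limits of learning from ID data alone. Detectors that adapt at test time are used in practice (Yang et al., 2023), and Balachandran (2026) studies how they can poison themselves. The cancellation of ID points in a comparison of wild and clean data goes back to positive-unlabeled learning (Denis, 1998) and semi-supervised novelty detection (Blanchard et al., 2010). Both concern a fixed outlier distribution.

**Adversarial injections.** Our stream is generated as in Goel et al. (2023). Their model has been developed by Edelman and Goel (2026), Yu and Blanchard (2026), Blanchard et al. (2026) and Montasser (2026). The learner in that line of work may abstain and receives label feedback. Ours receives none.

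**Robust statistics and halfspace learning.** Goel et al. (2024) and Klivans et al. (2025) filter a batch against a reference sample, under moment conditions on the reference distribution. Forster transforms (Forster, 2002) were used for batch learning of noisy halfspaces by Diakonikolas et al. (2021, 2023), and we call the later algorithm as a subroutine. The factors $\rho_\sigma$ in (3) are inspired by score-dependent reweighting for Massart noise (Chandrasekaran et al., 2024; Diakonikolas et al., 2024). Those algorithms need labels and a margin.

**Online learning.** Update (4) is the Prod rule (Cesa-Bianchi et al., 2007). We use several learning rates as in Koolen and van Erven (2015), and start new experts over time as in Daniely et al. (2015). The new ingredients are the contrast (3) and the selection of few charts in Lemma 4.

## 6 Conclusion

One clean sample and an unlabeled stream suffice to catch linearly separable outliers in polynomial time, even when an adversary chooses them while watching the detector. The rate is a square root on every interval, and this exponent is optimal under a planted clique assumption. It remains open to find the best dependence on $d$ and $\alpha$, and to decide whether every class that is efficiently learnable in the Huber model has such a detector.

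## References

- M. Abbas, A. Falahati, H. Goli, M. Mohammadi Amiri. Medix: Out-of-distribution detection from unlabeled wild data via robust gradient statistics. arXiv:2510.06505, 2025.
- V. B. Balachandran. Self-poisoning in adaptive out-of-distribution detection. arXiv:2607.21673, 2026.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities. *JMLR*, 2002.
- G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.
- M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.
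- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- F. Denis. PAC learning from positive statistical queries. *ALT*, 1998.
- P. Diaconis, D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.
- I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
- I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023. arXiv:2212.03008.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Online learning of halfspaces with Massart noise. Preprint, 2024.
- X. Du, Z. Fang, I. Diakonikolas, Y. Li. How does unlabeled data provably help out-of-distribution detection? *ICLR*, 2024.
- E. Edelman, S. Goel. Reliable abstention under adversarial injections. arXiv:2602.20111, 2026.
- Z. Fang, Y. Li, J. Lu, J. Dong, B. Han, F. Liu. Is out-of-distribution detection learnable? *NeurIPS*, 2022.
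- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- C. Geng, Q. Li, X. Wang, D. Liang, S. Chen, P. C. Yuen. LoD: Loss-difference OOD detection by intentionally label-noisifying unlabeled wild data. arXiv:2505.12952, 2025.
- S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742, 2024.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- J. Katz-Samuels, J. Nakhleh, R. Nowak, Y. Li. Training OOD detectors in their natural habitats. *ICML*, 2022.
- A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.
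- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- P. Yang, J. Liang, J. Cao, R. He. AUTO: Adaptive outlier optimization for online test-time OOD detection. arXiv:2303.12267, 2023.
- J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.

# Appendix

## A Algorithm of RAC

**Input:** $\mathcal S^{\rm in}$, $\alpha$ and $T$. The pool starts empty. For $t=1,\dots,T$:

1. Reserve $4d$ new features with all weights $1$, and compute $s_t$ by (1).
2. Form $S_+$ and $S_-$, and decide which sides are heavy.
3. Compute a chart for each heavy side. Fill the reserved features with the signed coordinates of these charts, and with zeros for a light side.
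4. Receive $x_t$, and flag it if its side is light.
5. Update all weights, including the new ones, by (4).

## B Assumption and Cited Results

The following assumption is used only in Theorem 2(b).

**Assumption 1** (bipartite planted clique; Brennan and Bresler, 2020, Conjecture 2.3). Let $m$ and $d$ be polynomially related, and let $K=o(\sqrt m)$ and $k=o(\sqrt d)$. No randomized polynomial-time algorithm distinguishes the following with error probability $o(1)$:

- a uniformly random matrix in $\{\pm1\}^{m\times d}$;
- such a matrix with a uniformly random $K\times k$ submatrix overwritten by $+1$.

**Fact 1** (Diakonikolas et al., 2023, Theorem 1.5 with accuracy $1/2$). Given a finite set $X\subset\mathbb R^k\setminus\{0\}$, a randomized strongly polynomial algorithm finds, with high probability, one of the following:

- an invertible matrix $A$ with $\frac1{|X|}\sum_{x\in X}\frac{(Ax)(Ax)^\top}{\|Ax\|^2}\succeq\frac1{2k}\mathrm{Id}$;
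- a proper subspace $W$ with $|X\cap W|>|X|\dim(W)/k$.

**Fact 2** (Diaconis and Freedman, 1980). Draw $\ell$ balls from an urn of $m$ balls of two colors. The color sequences obtained with and without replacement are within total variation distance $O(\ell/m)$.

## C Proofs of Main Theorems

### C.1 Proof of Theorem 1

Each round computes at most two charts, evaluates at most $4dT$ features on $n+1$ points, and updates their weights. With Lemma 1, this gives the operation count.

The conclusions of Lemmas 2 and 3 hold together with probability at least $1-\delta$. We work on this event, with $\xi$ and $R$ as defined in those lemmas.

**Step 1: false alarms.** The sets $S_+$ and $S_-$ cover $\mathcal S^{\rm in}$, so at most one side is light. If neither is light, $F_t$ is empty. If $\sigma$ is light, put $\kappa_\sigma=\mathrm{clip}(\rho_\sigma/\gamma-1)$. This function equals $1$ on $F_t$ and vanishes on $\mathcal S^{\rm in}\setminus S_\sigma$. By Lemma 2,
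$$P(F_t)\le P[\kappa_\sigma]\le\hat P[\kappa_\sigma]+\xi\le\alpha/2+\xi\le\alpha.$$

**Step 2: a comparator with small regret.** Fix $I$ and $h$ as in (b). Since $\beta\ge\alpha/(9d)$, we have $P(h)\le\beta^2/16$. Lemma 2 then gives $\hat P(h)\le\beta^2/8$. Let $\varphi_t=\frac1N\sum_{i=1}^N\varphi_t^i$ be the functions supplied by Lemma 4.

For each $i$, the interval $I$ splits into at most two subintervals on which $\varphi_t^i$ does not change with $t$. On each of them, $\varphi^i_t$ is a convex combination of features born in the first round of that subinterval. Apply Lemma 3 to each subinterval and average over $i$:
$$\sum_{t\in I,\ t\text{ OOD}}D_t(\varphi_t-s_t)(x_t)\le2R(|I|).\tag{5}$$

**Step 3: the contrast of the score.** Since $s_t=-\rho_-$, the term $\sigma=-$ of $D_ts_t$ vanishes identically. Since $s_t=\rho_+-4\gamma$, the term $\sigma=+$ equals
$$4\gamma\,\chi_+(x)\big(\rho_+(x)\hat P[\chi_+]-\hat P[\chi_+\rho_+]\big)\le4\gamma\,\chi_+(x)\rho_+(x).$$
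Hence, for every $x$,
$$D_ts_t(x)\le4\gamma\sum_{\sigma\text{ heavy}}\chi_\sigma(x)\rho_\sigma(x).\tag{6}$$

**Step 4: the contrast of the comparator.** Let $t\in I$ and $x\in h$. By Lemma 4, $\varphi_t(x)\ge0$, and $\hat P[\chi_\sigma\varphi_t]\le-6\gamma$ for each heavy $\sigma$. Therefore
$$D_t\varphi_t(x)\ge6\gamma\sum_{\sigma\text{ heavy}}\chi_\sigma(x)\rho_\sigma(x).\tag{7}$$
All summands are nonnegative. If $x\notin F_t$, then $x$ lies on a heavy side $\sigma$, where $\rho_\sigma(x)\ge2\gamma$ and $\chi_\sigma(x)=1$. Subtracting (6) from (7) gives
$$D_t(\varphi_t-s_t)(x)\ge4\gamma^2\,\mathbf 1\{x\notin F_t\}\qquad\text{for all }x\in h.$$

**Step 5: counting.** At least $M(I)-L(I,h)$ of the missed outliers lie in $h$. Each outlier outside $h$ contributes at least $-16$ to (5). Thus
$$4\gamma^2\big(M(I)-L(I,h)\big)-16L(I,h)\le2R(|I|),$$
that is,
$$M(I)\le\Big(1+\frac4{\gamma^2}\Big)L(I,h)+\frac{R(|I|)}{2\gamma^2}.$$
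Substituting $1/\gamma=O(d^{5/2}/\alpha^2)$ and the definitions of $R$ and $\xi$ proves (b). ∎

### C.2 Proof of Theorem 2

**Part (a).** We use a standard multiplicative weights argument. Let $\mathcal H$ be the family of subsets of the cube that are cut out by affine halfspaces and have mass at most $1/T$. By Sauer's lemma, $\log|\mathcal H|=O(d^2)$.

Give each $h\in\mathcal H$ the weight $2^{\#\{r<t:\,x_r\in h\}}$. Let $v_t(x)$ be the weighted fraction of sets that contain $x$, and flag $x$ if $v_t(x)\ge1/2$. Since $P[v_t]\le1/T$, the false-alarm probability is at most $2/T\le1/3$.

Round $t$ multiplies the total weight by $1+v_t(x_t)$. Suppose there are $Q$ outliers, of which $M$ are missed. The set that contains them all ends with weight at least $2^Q$, so
$$Q\log2\le\log|\mathcal H|+(Q-M)\log2+M\log\tfrac32+\sum_{t\text{ ID}}v_t(x_t).$$
The last sum has expectation at most $1$. Hence $\mathbb EM\le(\log|\mathcal H|+1)/\log(4/3)$.

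**Part (b).** Suppose such a detector exists. We may assume $a\ge1$ and $c<1/2$.

**Step 1: parameters.** Let $T\to\infty$ and set
$$d=\lfloor T^{c/(4a)}\rfloor,\quad k=\lceil\log_2T\rceil,\quad B=\lceil36\log T\rceil,\quad m=\lceil(B+1)T\log T\rceil,\quad K=\lceil mT^{-(1+c)/2}\rceil.$$
These parameters satisfy the conditions of Assumption 1, and $T\ge d^4$. Put $\pi=K/m$, so that $\pi T\ge T^{(1-c)/2}$.

**Step 2: the test.** Split the first $(B+1)T$ rows of the input matrix into $B$ training blocks and one held-out block, each of $T$ rows. For each training block $r$, independently draw a uniform $z_r\in\{\pm1\}^d$ and a uniform $t_r\in[T]$.

Run a fresh copy of the detector on the first $t_r-1$ rows of block $r$, each multiplied coordinatewise by $z_r$. For every held-out row $x$, record whether the resulting state flags the coordinatewise product $z_r\odot x$. Answer "planted" if some held-out row is flagged for at least $B/2$ blocks. This takes polynomial time.

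**Step 3: the uniform case.** Condition on one held-out row $x$. The masked rows of block $r$ are uniform and independent of $z_r$. Together with $z_r\odot x$, they therefore form a stream without outliers.

The $B$ flags of $x$ are thus independent, and each has probability at most $1/3$. By Hoeffding's inequality and a union bound over the held-out rows, the test errs with probability at most $Te^{-B/18}\le1/T$.

**Step 4: the planted case.** By Fact 2, at a cost of $O(1/\log T)$ in total variation, we may assume that the rows we use are planted independently with probability $\pi$. Since $\pi T\to\infty$, the held-out block contains a planted row with probability $1-o(1)$. Let $x$ be the first one.

Condition on the planted column set $S$ and on $z_r$. Let $\mathbb P_{\rm out}$ be uniform on
$$\Big\{y\in\{\pm1\}^d:\sum_{i\in S}z_{r,i}\,y_i\ge k\Big\}.$$
This is an affine halfspace of ID mass $2^{-k}\le1/T$. The masked block is a separable stream with this outlier distribution, and $z_r\odot x$ is an independent draw from $\mathbb P_{\rm out}$. Averaging over $t_r$, the probability that $z_r\odot x$ is not flagged equals
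$$\frac{\mathbb EM([T])}{\pi T}\le\frac{T^{c/4}\,T^{1/2-c}}{T^{(1-c)/2}}=T^{-c/4}.$$
By Markov's inequality, $x$ is flagged for at least $B/2$ blocks with probability at least $1-2T^{-c/4}$.

The test therefore has error $o(1)$ in both cases, contradicting Assumption 1. ∎

## D Necessary Lemmas

### D.1 Charts

**Lemma 1.** For every nonempty multiset $X$ of at most $n$ points of $\mathcal X$, a chart satisfying (2) on $X$ can be computed with an expected $\mathrm{poly}(n,d)$ operations.

*Proof.* Multiplying a point by a positive scalar affects neither alternative of Fact 1, so we may make repeated points distinct. Both alternatives can be verified efficiently, so we may repeat the algorithm until it succeeds.

Start with $V=\mathbb R^d$ and apply Fact 1 to $X\cap V$, in coordinates for $V$. Whenever it returns a subspace, replace $V$ by that subspace. This preserves the inequality $|X\cap V|\ge|X|\dim(V)/d$. The returned subspace contains a nonzero point, so it is never $\{0\}$.

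After at most $d$ calls we obtain a matrix $A$. With $k=\dim V$, the left side of (2) is at least $\frac kd\cdot\frac1{2k}=\frac1{2d}$. ∎

### D.2 Convergence

Let $\mathcal E$ consist of the zero function and the signed coordinates of all possible charts, and let $\mathcal K$ be its convex hull. For any $s\in\mathcal K$, define $\rho_\sigma$, $\chi_\sigma$ and $\kappa_\sigma=\mathrm{clip}(\rho_\sigma/\gamma-1)$ with $s$ in place of $s_t$.

**Lemma 2.** Let $\xi=C_0\,\frac d\gamma\sqrt{\log(2/\delta)/n}$ for a suitable absolute constant $C_0$. Under the hypothesis of Theorem 1, $\xi\le\alpha/2$. Moreover, with probability at least $1-\delta/2$ over $\mathcal S^{\rm in}$:

1. $|P(h)-\hat P(h)|\le\beta^2/16$ for every halfspace $h$.
2. For all $s,\varphi\in\mathcal K$ and both signs $\sigma$, each of the functions $\chi_\sigma\varphi$, $\chi_\sigma\rho_\sigma$ and $\kappa_\sigma$ has expectations under $P$ and $\hat P$ that differ by at most $\xi$.

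*Proof.* The bound $\xi\le\alpha/2$ follows from $d/\gamma=O(d^{7/2}/\alpha^2)$ and the hypothesis on $n$. Claim 1 is the VC inequality, which needs only $n\ge Cd\beta^{-4}\log(2/\delta)$.

For claim 2, every $e\in\mathcal E$ has the form
$$e(x)=\mathbf 1\{A'x=0,\ Ax\ne0\}\,\frac{(Ax)_1}{\|Ax\|}$$
for some $d\times d$ matrices $A$ and $A'$. For fixed $x$ and $r$, whether $e(x)>r$ is determined by the signs of
$$\|A'x\|^2,\qquad\|Ax\|^2,\qquad(Ax)_1,\qquad(Ax)_1^2-r^2\|Ax\|^2.$$
These are polynomials of degree at most two in $2d^2$ parameters. A class defined by $O(1)$ sign conditions of bounded degree in $p$ parameters has VC dimension $O(p)$ (Goldberg and Jerrum, 1995). So $\mathcal E$ has pseudo-dimension $O(d^2)$. By the entropy integral, its Rademacher complexity is $O(d/\sqrt n)$ (van der Vaart and Wellner, 1996).

Taking the convex hull does not change Rademacher complexity, and composing with an $L$-Lipschitz function multiplies it by $O(L)$ (Bartlett and Mendelson, 2002). Each of $\chi_\sigma$, $\chi_\sigma\rho_\sigma$ and $\kappa_\sigma$ is a fixed $O(1/\gamma)$-Lipschitz function of $s$ with values in $[0,2]$. For the product, write
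$$\chi_\sigma\varphi=\tfrac14\big((\chi_\sigma+\varphi)^2-(\chi_\sigma-\varphi)^2\big)$$
and use that squaring is $4$-Lipschitz on $[-2,2]$.

All the classes in claim 2 therefore have Rademacher complexity $O(d/(\gamma\sqrt n))$. Symmetrization and McDiarmid's inequality complete the proof. ∎

Lemma 2 is uniform over all possible scores. This is why the adversary may be allowed to see the clean sample.

### D.3 Regret on the Unobserved OOD Rounds

**Lemma 3.** Fix a clean sample that satisfies the conclusions of Lemma 2, and put
$$R(\tau)=C\sqrt{\tau\log(dT/\delta)}+12\xi\tau.$$
With probability at least $1-\delta/2$, the following holds. For all $b\le b'\le T$ and every convex combination $\varphi$ of the features born in round $b$,
$$\sum_{t\in[b,b'],\ t\text{ OOD}}D_t(\varphi-s_t)(x_t)\le R(b'-b+1).$$

*Proof.* By linearity, it suffices to treat a single feature $e$ born in round $b$. Put $\tau=b'-b+1$ and $z_t=D_t(e-s_t)(x_t)$. Then $|z_t|\le16$, so $|\lambda z_t|\le1/2$ for all $\lambda\in\Lambda$. In particular, all weights stay positive.

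*All rounds.* By (1), the function $\sum_{e,\lambda}\lambda\omega_{e,\lambda}(e-s_t)$ is identically zero. Hence (4) preserves the total weight. The total grows only through births, so every weight is at most $\Omega=4dT|\Lambda|$.

Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get, for each $\lambda\in\Lambda$,
$$\sum_{t=b}^{b'}z_t\le\frac{\log\Omega}\lambda+256\lambda\tau.$$
If $\tau\ge\log\Omega$, choose $\lambda\in\Lambda$ between $\frac1{64}\sqrt{\log\Omega/\tau}$ and $\frac1{32}\sqrt{\log\Omega/\tau}$. Otherwise, use $\sum z_t\le16\tau$. In both cases,
$$\sum_{t=b}^{b'}z_t\le72\sqrt{\tau\log\Omega}.\tag{8}$$

*ID rounds.* For $\psi\in\mathcal K$, definition (3) gives
$$P[D_t\psi]=\sum_{\sigma\text{ heavy}}\Big(\hat P[\chi_\sigma\rho_\sigma]\,(P-\hat P)[\chi_\sigma\psi]-(P-\hat P)[\chi_\sigma\rho_\sigma]\,\hat P[\chi_\sigma\psi]\Big).$$
By Lemma 2, this has absolute value at most $6\xi$. Thus $|P[D_t(e-s_t)]|\le12\xi$.

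For $t\ge b$, the function $D_t(e-s_t)$ and the type of round $t$ are both fixed before $x_t$ is drawn. Hence the variables
$$\mathbf 1\{t\text{ is ID}\}\,\big(z_t-P[D_t(e-s_t)]\big)$$
are martingale differences bounded by $32$.

Index each feature by its birth round and its position among the $4d$ features born then. There are at most $4dT^2$ choices of a feature and an endpoint $b'$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$ all of them satisfy
$$\sum_{t\in[b,b'],\ t\text{ ID}}z_t\ge-12\xi\tau-32\sqrt{2\tau\log(8dT^2/\delta)}.\tag{9}$$
Subtracting (9) from (8) proves the lemma. ∎

### D.4 Few Charts Suffice in Hindsight

**Lemma 4.** Fix any run of RAC, an interval $I$, and a halfspace $h=\{x:\langle w,x\rangle\ge0\}$ with $\hat P(h)\le\beta^2/8$. There are functions $\varphi^i_t$, for $i\in[N]$ and $t\in I$, with the following properties, where $\varphi_t=\frac1N\sum_i\varphi_t^i$.

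1. For each $i$, either $\varphi_t^i=0$ throughout $I$, or there is $b_i\in I$ such that $\varphi_t^i=0$ for $t<b_i$ and $\varphi^i_t$ is one fixed convex combination of the features born in round $b_i$ for $t\ge b_i$.
2. $\varphi_t\ge0$ on $h$.
3. $\hat P[\chi_\sigma\varphi_t]\le-6\gamma$ for every $t\in I$ and every side $\sigma$ that is heavy in round $t$.

The zero function is itself a convex combination of the features born in any round, since these come in pairs $\pm e$.

*Proof.* **Step 1: one chart.** Let $\sigma$ be heavy in round $t$, with chart $f$ given by $V$ and $A$. By (2), the subspace $V$ contains at least $|S_\sigma|/(2d)\ge\alpha n/(4d)$ clean points. This exceeds $n\hat P(h)$, so $\langle w,\cdot\rangle$ does not vanish identically on $V$.

Hence there is $v\ne0$ with $\langle w,x\rangle=\langle v,Ax\rangle$ for all $x\in V$. Put $u=v/\|v\|$ and $\mu=\langle u,f\rangle$. Then
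$$|\mu|\le1,\qquad\mu\ge0\text{ on }h,\qquad\mu\le0\text{ outside }h.\tag{10}$$
Since $\chi_\sigma=1$ on $S_\sigma$, inequality (2) gives
$$\hat P[\chi_\sigma|\mu|]\ge\frac1n\sum_{y\in S_\sigma}\mu(y)^2\ge\frac\alpha{4d}\ge2\beta.\tag{11}$$
Also $\|u\|_1\le\sqrt d$, so $\mu/\sqrt d$ is a convex combination of the features born in round $t$.

**Step 2: selection.** Go through the pairs $(t,\sigma)$ with $t\in I$ and $\sigma$ heavy, in order of time. Maintain an envelope $U:\mathcal X\to[0,1]$, initially zero. At the pair $(t,\sigma)$, do nothing if $\hat P[\chi_\sigma U]\ge\beta$. Otherwise, *select* the function $\mu$ of this pair and replace $U$ by $\max\{U,|\mu|\}$. By (11), in either case the envelope satisfies
$$\hat P[\chi_\sigma U]\ge\beta\tag{12}$$
once the pair has been processed.

A selection increases $\hat P[U]$ by
$$\hat P[(|\mu|-U)_+]\ge\hat P[\chi_\sigma(|\mu|-U)]>2\beta-\beta=\beta.$$
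Since $\hat P[U]\le1$, there are at most $N=1/\beta$ selections. Call the selected functions $\mu_1,\dots,\mu_J$, and let $b_i$ be the round in which $\mu_i$ was selected.

Define $\varphi_t^i=\mu_i/\sqrt d$ if $i\le J$ and $t\ge b_i$, and $\varphi_t^i=0$ otherwise. Properties 1 and 2 follow from Step 1.

**Step 3: the margin.** Fix a heavy pair $(t,\sigma)$, and let $U$ be the envelope just after it was processed. By (10), all the $\mu_i$ have the same sign outside $h$, so they cannot cancel there:
$$-\sqrt d\,\varphi_t=\beta\sum_{i:\,b_i\le t}|\mu_i|\ge\beta U\qquad\text{outside }h.$$
On $h$, we have $-\sqrt d\,\varphi_t\ge-1\ge\beta U-2$. Multiply by $\chi_\sigma$, average over the clean sample, and use (12):
$$-\sqrt d\,\hat P[\chi_\sigma\varphi_t]\ge\beta^2-2\hat P(h)\ge\tfrac34\beta^2=6\gamma\sqrt d.$$
This is property 3. ∎
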